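\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rup}{\overline{R}}
\newcommand{\Rlo}{\underline{R}}
\DeclareMathOperator{\Enc}{Enc}

\title[Sample Complexity of Bounds for Selections]{The Sample Complexity of Bounds for Restricted Selections of Random Sets}
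\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many independent observations of a random set in $\R^d$ are needed
to estimate the set of distributions of its selections. The error $\varepsilon$
is the Hausdorff distance between sets of distribution functions, and the law of
the random set is arbitrary within a class of shapes. Random points need order
$d/\varepsilon^2$ observations. We prove that random cubes (products of
intervals) need $d^2/\varepsilon^2$, up to logarithmic factors, for $\varepsilon$
below an absolute constant. For $d\ge2$ and $\varepsilon\le e^{-C\sqrt{\log d}}$,
random polytopes defined by $s\ge2d$ inequalities need
$d^3(\log s)/\varepsilon^2$, up to factors logarithmic in this quantity and a
factor $e^{O(\sqrt{\log d})}$. The exponent $3$ already occurs for rotated boxes.
The plug-in estimator attains these rates and yields confidence sets that are
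valid under all restrictions on the distribution of the selection at once. The
lower bounds hold for every estimator, even for the sharp bound on one suitably
chosen convex functional.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $Y$ be a nonempty random closed set in $\R^d$ with law $P$. A selection of
$Y$ is a random vector $y$ with $y\in Y$ almost surely. With interval or missing
data, $Y$ is what is recorded and $y$ is the true value. What the data reveal
about the distribution of $y$ is the convex set
\[
\Theta(P):=\{\text{law of }y:\ (Y,y)\text{ is a random pair},\ Y\sim P,\ y\in Y\text{ a.s.}\}.
\]
The sharp upper bound on a functional $\varphi$ of that distribution is
\[
V_\varphi(P):=\sup_{\mu\in\Theta(P)}\varphi(\mu).
\]
Outside information, such as a known mean or median, confines $\mu$ to a set
$\mathcal M$ and replaces $\Theta(P)$ by the restricted set
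$\Theta(P)\cap\mathcal M$.

Beresteanu and Moosavi Ramezanzadeh \cite{BR} study these restricted problems for
random intervals. To reach $\R^d$, they approximate a random convex set by unions
of random cubes and split each cube into intervals. Their reduction takes $P$ as
known and comes without a rate. It raises the question of how much harder the
problem becomes in passing from intervals to cubes, and from cubes to convex sets.

We answer this question in terms of the amount of data required. Let $\rho$ be
the Kolmogorov distance, that is, the supremum distance between distribution
functions on $\R^d$, and let $\rho_H$ be the corresponding Hausdorff distance.
Given independent copies $Y_1,\dots,Y_n$ of $Y$, we ask how large $n$ must be for
$\Theta(P)$ to be estimated within $\varepsilon$ in $\rho_H$. When $Y$ is a single
point, the classical answer is of order $d/\varepsilon^2$. We show that the
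exponent of $d$ is $2$ for cubes and $3$ for polytopes.

\subsection{Related Literature}

Artstein \cite{Artstein} characterized $\Theta(P)$ by one inequality for each
compact set; see also \cite{Molchanov}. Galichon and Henry \cite{GH} study smaller
families of inequalities that suffice. Estimation of finite-dimensional
identified sets through Aumann expectations and support functions is developed in
\cite{BM,BMM}. More recently, Dunias \cite{Dunias} gave finite-sample Hausdorff
bounds for regressions with missing covariates. Fankhauser and Peled \cite{FP}
treat countably many moment restrictions on selections of a random cube, and
prove consistency and uniform coverage for a finite-dimensional parameter. We
know of no earlier determination of the dependence on $d$ in the estimation of
$\Theta(P)$.

Our problem is dual to a uniform law of large numbers for maxima of functions
over sets. Such maxima occur in multiple-instance learning, and the closest
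earlier work is that of Sabato and Tishby \cite{ST}. They bound the sample
complexity in terms of the logarithm of the cardinality of the sets, and give
matching lower bounds for suitably chosen finite sets. Our upper bounds are in
the same spirit. They combine Maurey's sampling argument, the counting of sign
patterns as in \cite{GJ}, and Dudley's entropy bounds \cite{vdVW}.

The main work is in the lower bounds, where the sets must be cubes or polytopes
with few facets and the test functions must be averages of orthant indicators.
For cubes we borrow the row-and-column scheme of the Merlin--Arthur protocols in
\cite{AW,CCMT} and combine it with probabilistically checkable proofs
\cite{BS,Dinur}. For polytopes we use the Ruzsa--Szemer\'edi construction
\cite{RS} on Behrend's sets \cite{Behrend}. We also use a version of the deformed
products and folding constructions of \cite{AZ,BN}, written with the sawtooth
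description of the parabola used in \cite{Yarotsky}. Storing many bits in one
real parameter is a known device for lower bounds on neural networks \cite{BMMeir}.

\subsection{Our Contribution}

The table gives the number of observations that is necessary and sufficient for
expected error $\varepsilon$, in the worst case over $P$.
\begin{center}
\begin{tabular}{lll}
\toprule
Values of $Y$ & Observations & Reference\\
\midrule
points & $d/\varepsilon^2$ & classical\\
cubes & $d^2/\varepsilon^2$ & Theorems~\ref{thm:upper} and \ref{thm:cubes}\\
rotated boxes & $d^3/\varepsilon^2$ & Theorems~\ref{thm:upper} and \ref{thm:polytopes}\\
polytopes with $s\ge2d$ inequalities & $d^3(\log s)/\varepsilon^2$ & Theorems~\ref{thm:upper} and \ref{thm:polytopes}\\
all convex bodies & no finite number & Theorem~\ref{thm:polytopes}\\
\bottomrule
\end{tabular}
\end{center}
Throughout, $\varepsilon$ is below an absolute constant, and the last three rows
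assume $d\ge2$. Rows two to four hold up to a power of the logarithm of the entry.
Rows three and four also ignore a factor $e^{C\sqrt{\log d}}=d^{o(1)}$, and their
necessity part assumes $\varepsilon\le e^{-C\sqrt{\log d}}$.

The upper bounds are attained by $\Theta(P_n)$, where $P_n$ is the empirical law
of $Y_1,\dots,Y_n$. A neighbourhood of this set covers all restricted sets
simultaneously, and it is close to each one that satisfies a constraint
qualification (Corollary~\ref{cor:restricted}).

The lower bounds do not depend on asking for the whole set. They hold for one
number $V_\varphi(P)$, where $\varphi$ is a convex Lipschitz functional that
depends on $n$ and on the class of shapes but not on $P$. By contrast, a fixed
concave Lipschitz functional of finitely many values of the distribution function
needs only $O(d/\varepsilon^2)$ observations, whatever the shape of $Y$
(Proposition~\ref{prop:concave}). Thus any one list of restrictions on the
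distribution function can be tested with $O(d/\varepsilon^2)$ observations, while
locating all compatible lists requires the numbers in the table.

\subsection{Notation and preliminaries}

The letters $c,C$ denote positive absolute constants that may change from line to
line. We write $[k]=\{1,\dots,k\}$ and $Ph=\int h\,dP$.

\medskip
\noindent\textbf{Classes of sets.}
Following the terminology of \cite{BR}, a \emph{cube} is a product of $d$
nonempty closed intervals. We allow the intervals to be degenerate or unbounded,
which covers exactly observed and missing coordinates. The class of cubes is
$\mathcal Q_d$. The class $\mathcal B_d$ of \emph{rotated boxes} consists of the
orthogonal images of compact cubes. The class $\mathcal P_{d,s}$ consists of the
nonempty compact sets defined by at most $s$ non-strict linear inequalities, so
$\mathcal B_d\subset\mathcal P_{d,2d}$. Finally, $\mathcal C_d$ is the class of
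compact convex sets with nonempty interior.

\medskip
\noindent\textbf{Orthants and test functions.}
A \emph{half-line} is one of $\emptyset$, $(-\infty,t)$, $(-\infty,t]$, $\R$, and
an \emph{orthant} is a product of $d$ half-lines. By monotone limits,
$\rho(\mu,\nu)=\sup_O|\mu(O)-\nu(O)|$ over all orthants $O$. Put
\[
\cF:=\Big\{\sum_{i=1}^Jw_i\1_{O_i}:\ J<\infty,\ \sum_i|w_i|\le1\Big\},
\qquad
\cF_N:=\Big\{\frac1N\sum_{i=1}^N\pm\1_{O_i}\Big\},
\]
where the $O_i$ are orthants. For $f\in\cF$ and a nonempty closed set $K$, let
\[
h_f(K):=\max_{x\in K}f(x)\in[-1,1].
\]
Finitely many orthants cut $\R^d$ into finitely many \emph{cells}, each a product
of intervals. A cell is a countable union of compact cubes. Hence the event that
$K$ meets it is Borel, and on that event a point of the intersection can be chosen
measurably \cite{Molchanov}. For the same reason $h_f(K)$ is jointly Borel in $K$
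and the parameters of $f$. Suprema over $\cF$ are therefore universally
measurable, and the usual symmetrization inequalities apply.

\medskip
\noindent\textbf{Risks.}
A \emph{finite functional} has the form
$\varphi(\mu)=\psi(\mu(O_1),\dots,\mu(O_J))$, where $J$ is arbitrary and
$\psi:\R^J\to\R$ is $1$-Lipschitz for the maximum norm. We call it convex or
concave if $\psi$ is. For a class $\cL$ of sets, define
\[
\Rup_n(\cL):=\sup_P\E\,\rho_H\big(\Theta(P_n),\Theta(P)\big),
\qquad
\Rlo_n(\cL):=\sup_\varphi\,\inf_T\,\sup_P\E\,|T-V_\varphi(P)|.
\]
Here $P$ ranges over the laws concentrated on $\cL$, $\varphi$ over the convex
finite functionals, and $T$ over all estimators based on $Y_1,\dots,Y_n$. A set
estimator $\widehat\Theta$ gives the estimator $T=\sup_{\widehat\Theta}\varphi$,
so
\[
\Rlo_n(\cL)\ \le\ \inf_{\widehat\Theta}\sup_P\E\,\rho_H\big(\widehat\Theta,\Theta(P)\big)\ \le\ \Rup_n(\cL).
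\]
We bound $\Rup_n$ from above and $\Rlo_n$ from below.

\medskip
\noindent\textbf{Empirical processes.}
We use two standard inequalities \cite{vdVW}. The \emph{VC inequality} says that,
over a class of events of Vapnik--Chervonenkis dimension at most $d$, the expected
largest difference between probability and frequency in $N$ independent trials is
at most $C\sqrt{d/N}$. The orthants have dimension $d$. \emph{Dudley's inequality}
says that, for a class $\mathcal H$ of functions bounded by $1$,
\begin{equation}\label{eq:dudley}
\E\sup_{h\in\mathcal H}|P_nh-Ph|\le\frac{C}{\sqrt n}
\Big(1+\int_{n^{-1/2}}^1\sqrt{\log\mathcal N(2\varepsilon)}\,d\varepsilon\Big).
\end{equation}
Here $\mathcal N(\varepsilon)$ is the supremum, over finitely supported laws $Q$,
of the $\varepsilon$-covering number of $\mathcal H$ in $L^2(Q)$.

\section{Main Results}

\subsection{Benchmark bounds}

We begin with the support-function formula for $\rho_H$. The test functions are
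discontinuous, so we give a direct proof.

\begin{lemma}[Duality]\label{lem:dual}
For all laws $P,Q$ of nonempty random closed sets and all $f\in\cF$,
\[
\max_{\mu\in\Theta(P)}\int f\,d\mu=Ph_f,
\qquad
\rho_H\big(\Theta(P),\Theta(Q)\big)=\sup_{f\in\cF}|Ph_f-Qh_f|.
\]
\end{lemma}

\begin{proof}
Every selection satisfies $f(y)\le h_f(Y)$. Equality holds if $y$ is chosen in the
first cell that meets $Y$ and on which $f=h_f(Y)$. This proves the first identity.
Let $\Delta$ be the supremum in the second. Since
$|\int f\,d(\mu-\nu)|\le\rho(\mu,\nu)$, we have $\Delta\le\rho_H$.

Conversely, fix $\mu\in\Theta(P)$ and $\eta>0$. In each coordinate take
$\emptyset$, $\R$, and the open and closed half-lines ending at the marginal
quantiles of $\mu$ whose levels are the multiples of $\eta/d$ in $(0,1)$. Let
$O_1,\dots,O_J$ be the products of these half-lines. Every orthant lies between
two of the $O_j$ whose $\mu$-measures differ by at most $\eta$.

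Write $\pi(\nu)=(\nu(O_j))_{j\le J}$. By separation, the maximum-norm distance
from $\pi(\mu)$ to the convex set $\pi(\Theta(Q))$ is
\[
\sup_{\|w\|_1\le1}\Big(\langle w,\pi(\mu)\rangle-\sup_{\nu\in\Theta(Q)}\langle w,\pi(\nu)\rangle\Big)\le\Delta .
\]
So some $\nu\in\Theta(Q)$ is within $\Delta+\eta$ of $\mu$ on every $O_j$.
Monotonicity gives $\rho(\mu,\nu)\le\Delta+2\eta$. Let $\eta\to0$, and then
exchange $P$ and $Q$.
\end{proof}

\begin{remark}[A fixed probability space]
In \cite{BR}, selections are defined on one non-atomic space. Their laws are
$\rho$-dense in $\Theta(P)$, so the distances and bounds are the same. Indeed, the
list of cells met by $Y$ takes finitely many values. Splitting each of the
corresponding events in suitable proportions gives a selection whose law agrees
with $\mu$ on $O_1,\dots,O_J$.
\end{remark}

If $Y$ is a point, the VC inequality gives $\Rup_n\le C\sqrt{d/n}$. For a fixed
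concave problem this rate holds for every random set.

\begin{proposition}[One concave problem]\label{prop:concave}
For every law $P$ of a nonempty random closed set in $\R^d$ and every concave
finite functional $\varphi$,
\[
\E\,|V_\varphi(P_n)-V_\varphi(P)|\le C\sqrt{d/n}.
\]
\end{proposition}

\begin{proof}
Write $\varphi=\psi\circ\pi$ with $\pi(\mu)=(\mu(O_j))_{j\le J}$, and let $z$
maximize $\psi$ on the closure of $\pi(\Theta(P))$. By the optimality condition
for concave functions, $\psi$ has a supergradient $w$ at $z$ such that $z$ also
maximizes $\langle w,\cdot\rangle$ on that set. Since $\|w\|_1\le1$, the function
$f=\sum_jw_j\1_{O_j}$ belongs to $\cF$, and $Ph_f=\langle w,z\rangle$. The
supergradient inequality gives
\[
V_\varphi(P_n)-V_\varphi(P)\le P_nh_f-Ph_f .
\]
The right side has expected absolute value at most $n^{-1/2}$.

For the other direction, fix $\mu\in\Theta(P)$ and take independent pairs
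$(Y_i,y_i)$ with $y_i\in Y_i$ and $y_i\sim\mu$. The empirical law $\mu_n$ of the
$y_i$ lies in $\Theta(P_n)$, so
$V_\varphi(P_n)\ge\varphi(\mu)-\rho(\mu_n,\mu)$. Apply the VC inequality and let
$\varphi(\mu)$ increase to $V_\varphi(P)$.
\end{proof}

For example, with $\varphi(\mu)=-\max_j|\mu(O_j)-\kappa_j|$, the number
$-V_\varphi(P)$ measures how far the restrictions $\mu(O_j)=\kappa_j$ are from
being feasible.

\subsection{Upper bounds for cubes and polytopes}

We replace each test function by a short sum of orthant indicators, and then
count how such sums can behave on a sample of sets.

\begin{lemma}[Sparse approximation]\label{lem:sparse}
For every $f\in\cF$ and $N\ge1$ there is $g\in\cF_N$ with
$\sup_K|h_f(K)-h_g(K)|\le\|f-g\|_\infty\le C\sqrt{d/N}$.
\end{lemma}

\begin{proof}
The first inequality is immediate. Let $f=\sum_iw_i\1_{O_i}$. Draw
$\operatorname{sign}(w_i)\1_{O_i}$ with probability $|w_i|$, and $\1_\emptyset$
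with the remaining probability. Let $g$ be the average of $N$ independent draws.

The events $\{O:x\in O\}$, $x\in\R^d$, have VC dimension at most $d$. To see this,
take $d+1$ orthants and mark, for each coordinate, one whose half-line is
smallest. An unmarked orthant contains the intersection of the marked ones. The VC
inequality, applied to the positive and to the negative draws, now gives
$\E\|f-g\|_\infty\le C\sqrt{d/N}$.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Put $W=d(N+1)^2$ if $\cL=\mathcal Q_d$, and $W=(s+2dN)^{d+1}$ if
$\cL=\mathcal P_{d,s}$. For $K_1,\dots,K_m\in\cL$, the vector
$(h_f(K_1),\dots,h_f(K_m))$ takes at most $(24mW)^{dN}$ values as $f$ ranges over
$\cF_N$.
\end{lemma}

\begin{proof}
Let $H_{ij}$ be the $j$th half-line of the $i$th orthant of $f$. Fix the $N$ signs
and the type of each half-line; there are $2^N4^{dN}$ choices. What remains is the
vector of endpoints $t=(t_{ij})\in\R^{dN}$.

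The value $h_f(K)$ is determined by which patterns $(\1\{x_j\in H_{ij}\})_{i,j}$
occur for $x\in K$. Consider a pattern that is consistent with the half-lines equal
to $\emptyset$ or $\R$. It occurs exactly when a linear system is solvable. The
system consists of the inequalities defining $K$ and some of the $2dN$
inequalities $\pm x_j\le\pm t_{ij}$, with some of the latter made strict.

Write the full list of inequalities as $\langle a_l,x\rangle\le b_l(t)$, and let
\[
\Lambda=\Big\{\lambda\ge0:\sum_l\lambda_la_l=0\Big\}.
\]
This cone does not depend on $t$. By Motzkin's transposition theorem
\cite{Schrijver}, a subsystem is unsolvable if and only if some
$\lambda\in\Lambda$ supported on it either has $\langle\lambda,b(t)\rangle<0$, or
has $\langle\lambda,b(t)\rangle=0$ and gives positive weight to a strict
inequality. If such a $\lambda$ is written as a sum of vectors on extreme rays of
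$\Lambda$, one of the summands has the same property. Hence $h_f(K)$ is determined
by the signs of the affine functions $t\mapsto\langle\lambda,b(t)\rangle$, one for
each extreme ray.

An extreme ray is determined by its support, which has at most $d+1$ elements. For
a cube, the support is one upper and one lower bound on the same coordinate. In
both cases there are at most $W$ rays. Finally, $M$ affine functions on $\R^k$ have
at most $\sum_{i\le k}2^i\binom Mi\le(2M+1)^k$ sign vectors in $\{-,0,+\}^M$. The
total is at most $2^N4^{dN}(2mW+1)^{dN}\le(24mW)^{dN}$.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
For all $n,d\ge1$ and $s\ge2d$,
\[
\Rup_n(\mathcal Q_d)\le C\log^{3/2}(2n)\sqrt{\frac{d^2}{n}},
\qquad
\Rup_n(\mathcal P_{d,s})\le C\log^{3/2}(2n)\sqrt{\frac{d^3\log s}{n}} .
\]
\end{theorem}

\begin{proof}
Put $D=d^2$ for cubes and $D=d^3\log s$ for polytopes. Since $\rho_H\le1$, we may
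assume $d\le n$. Fix $\varepsilon\in[n^{-1/2},1]$ and a finitely supported law $Q$
on the class. Choose $N\le Cd/\varepsilon^2$ so that the error in
Lemma~\ref{lem:sparse} is at most $\varepsilon$.

Suppose $M\ge2$ functions $h_f$, $f\in\cF_N$, are pairwise at least $\varepsilon$
apart in $L^2(Q)$. Any two of them differ with $Q$-probability at least
$\varepsilon^2/4$. Draw
$m=\lceil8\varepsilon^{-2}\log M\rceil\le10\varepsilon^{-2}\log M$ sets
independently from $Q$. The probability that some two functions agree on all these
sets is at most $\binom M2e^{-m\varepsilon^2/4}\le\frac12$.
Lemma~\ref{lem:count} therefore gives $M\le(24mW)^{dN}$.

With $x=(\log M)/(dN)$, this implies $x\le\log(240dNW/\varepsilon^2)+\log x$. As
$\log x\le x/2$,
\[
\log M\le2dN\log(240dNW/\varepsilon^2)\le CD\varepsilon^{-2}\log(2n).
\]
For the last step, note that $N\le Cn^2$. Thus $\log W\le C\log(2n)$ for cubes and
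$\log W\le Cd\log s\,\log(2n)$ for polytopes.

A maximal separated family is a $2\varepsilon$-cover of $\{h_f:f\in\cF\}$, so the
same bound holds for $\log\mathcal N(2\varepsilon)$. Lemma~\ref{lem:dual} and
\eqref{eq:dudley} complete the proof.
\end{proof}

\subsection{Restricted selection sets}

Let $G(\mu)=(\int g_j\,d\mu)_{j\in I}$, where $I$ is any index set, the $g_j$ are
uniformly bounded Borel functions, and
$\|G(\mu)-G(\nu)\|_\infty\le\rho(\mu,\nu)$. Orthant indicators and coordinates
truncated to $[0,1]$ are admissible, so this covers median restrictions and, for
data in $[0,1]^d$, mean restrictions.

For a convex set $\Gamma\subset\ell^\infty(I)$ and $\tau>0$, call the restriction
$\mathcal M=\{\mu:G(\mu)\in\Gamma\}$ \emph{$\tau$-regular} if $G(\Theta(P))$ meets
$\Gamma+z$ whenever $\|z\|_\infty\le\tau$. This is the usual requirement that the
restriction stay feasible after a small shift.

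\begin{corollary}[All restrictions at once]\label{cor:restricted}
Let $P$ be concentrated on $\mathcal Q_d$ or on $\mathcal P_{d,s}$ with $s\ge2d$,
and let $\alpha\in(0,1)$. Let $r$ be the corresponding bound in
Theorem~\ref{thm:upper} plus $\sqrt{2\log(1/\alpha)/n}$, and put
$\widehat\Theta=\{\mu:\rho(\mu,\Theta(P_n))\le r\}$. With probability at least
$1-\alpha$, both of the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Theta(P)\cap\mathcal M\subset\widehat\Theta\cap\mathcal M$ for every set
$\mathcal M$ of laws.
\item For every $\tau>0$ and every $\tau$-regular $\mathcal M$,
\[
\rho_H\big(\widehat\Theta\cap\mathcal M,\ \Theta(P)\cap\mathcal M\big)\le2r(1+1/\tau).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:dual}, changing one observation changes
$\rho_H(\Theta(P_n),\Theta(P))$ by at most $2/n$. The bounded differences
inequality shows that this distance is at most $r$ with probability at least
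$1-\alpha$. On that event, (i) holds.

For (ii), let $\mu\in\widehat\Theta\cap\mathcal M$ and $\delta>2r$. Choose
$\nu\in\Theta(P)$ with $\rho(\mu,\nu)\le\delta$, and put $z=G(\nu)-G(\mu)$. By
regularity there are $\nu_0\in\Theta(P)$ and $\kappa\in\Gamma$ with
$G(\nu_0)=\kappa-\tau z/\delta$. The law
$\nu_1=(\tau\nu+\delta\nu_0)/(\tau+\delta)$ lies in $\Theta(P)$ and satisfies
\[
G(\nu_1)=\frac{\tau G(\mu)+\delta\kappa}{\tau+\delta}\in\Gamma,
\qquad
\rho(\mu,\nu_1)\le\delta+\delta/\tau .
\]
Let $\delta$ decrease to $2r$.
\end{proof}

\subsection{An auxiliary lemma for lower bounds}

\begin{definition}[Shattering]
Sets $K_1,\dots,K_M$ are \emph{$\gamma$-shattered}, where $\gamma>0$, if for every
$I\subset[M]$ there is $f\in\cF$ such that $h_f(K_i)\ge h_f(K_j)+\gamma$ for all
$i\in I$ and $j\notin I$.
\end{definition}

\begin{lemma}[One hard functional]\label{lem:lower}
If $\cL$ contains $M\ge2$ sets that are $\gamma$-shattered, then
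$\Rlo_n(\cL)\ge c\gamma\min\{1,\sqrt{M/n}\}$.
\end{lemma}

\begin{proof}
\emph{Step 1 (Separated laws).}
Put $\ell=\lfloor M/2\rfloor$, and label $2\ell$ of the sets as $K_{i,\pm1}$,
$i\in[\ell]$. Let $S\subset\{\pm1\}^\ell$ be a maximal set with pairwise Hamming
distances greater than $\ell/4$. Hoeffding's inequality gives $|S|\ge e^{\ell/8}$,
so $|S|\ge2$. Put $\eta=\min\{1,\sqrt{\ell/(16n)}\}$, and for $b\in S$ let $P_b$
give mass $(1\pm\eta b_i)/(2\ell)$ to $K_{i,\pm1}$.

Choose $f_b\in\cF$ with $h_{f_b}(K_{i,b_i})\ge h_{f_b}(K_{i,-b_i})+\gamma$ for all
$i$. In passing from $P_b$ to $P_{b'}$, mass $\eta/\ell$ moves from $K_{i,b_i}$ to
$K_{i,-b_i}$ whenever $b_i\ne b_i'$. Hence
\begin{equation}\label{eq:gap}
P_{b'}h_{f_b}-P_bh_{f_b}\le-\gamma\eta/4\qquad(b,b'\in S,\ b\ne b').
\end{equation}

\emph{Step 2 (Signs that cannot be estimated).}
Let $U$ be the uniform law on the $2\ell$ sets, and let $L_b$ be the density of
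$P_b^{\otimes n}$ with respect to $U^{\otimes n}$. Then
$\E_UL_b^2=(1+\eta^2)^n\le e^{\ell/16}\le|S|^{1/2}$. Averaging the second moment
over independent random signs shows that there is $\sigma\in\{\pm1\}^S$ with
\[
\E_U\Big|\frac1{|S|}\sum_{b\in S}\sigma_bL_b\Big|\le|S|^{-1/4}\le2^{-1/4}.
\]
For any $\{\pm1\}$-valued statistic $\widehat\sigma$, the average over $b$ of
$\E_{P_b}[\sigma_b\widehat\sigma]$ is thus at most $2^{-1/4}$. So for some $b$ the
event $\widehat\sigma\ne\sigma_b$ has probability at least
$(1-2^{-1/4})/2>1/13$. In particular, $\sigma$ takes both values.

\emph{Step 3 (The functional).}
Define the convex finite functional
\[
\varphi(\mu)=\max_{b:\,\sigma_b=1}\Big(\int f_b\,d\mu-P_bh_{f_b}\Big).
\]
By Lemma~\ref{lem:dual} and \eqref{eq:gap}, $V_\varphi(P_b)=0$ if $\sigma_b=1$,
and $V_\varphi(P_b)\le-\gamma\eta/4$ if $\sigma_b=-1$. Given an estimator $T$, let
$\widehat\sigma=1$ exactly when $T>-\gamma\eta/8$. If
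$\widehat\sigma\ne\sigma_b$, then $|T-V_\varphi(P_b)|\ge\gamma\eta/8$. By Step 2,
the risk of $T$ is at least $\gamma\eta/104$ for some $b$.
\end{proof}

\begin{remark}[One scalar restriction]
The proof also bounds the difficulty of deciding whether a restricted selection
set is empty. Under $P_b$, the restriction $\varphi(\mu)\ge0$ is met by some
selection if $\sigma_b=1$. Otherwise every selection misses it by at least
$\gamma\eta/4$. Every test between these cases errs with probability at least
$1/13$ for some $b$.
\end{remark}

The $d$ unit vectors are $1$-shattered by orthant indicators, which recovers the
classical lower bound for points. We will also use that $[-1,0]^d$ and $[1,2]^d$
are $1$-shattered, by the functions $\pm\1_{(-\infty,0]^d}$.

\subsection{The lower bound for random cubes}

We use two published results.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item \emph{Codes} (Spielman \cite{Spielman}). There is an absolute constant
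$\delta_0>0$ such that, for every $k$, there are $m\in[k,Ck]$ and a map
$\Enc:\{0,1\}^k\to\{0,1\}^m$ computed by a Boolean circuit of size at most $Ck$,
under which distinct inputs have images differing in at least $\delta_0m$
positions.

\item \emph{Assignment testers} (Dinur \cite{Dinur}, building on Ben-Sasson and
Sudan \cite{BS}). For every $\delta>0$ there are constants $q,C_0,\delta_1>0$ with
the following property. For every Boolean circuit of size $L$, inputs included,
there is a list of constraints on the input bits and on at most
$C_0L\log^{C_0}(3L)$ auxiliary bits. Each constraint involves at most $q$ bits.
Every accepted input has an extension that satisfies all the constraints. If an
input is at relative Hamming distance at least $\delta$ from all accepted inputs,
then each of its extensions violates at least a fraction $\delta_1$ of the
constraints.
\end{enumerate}

\begin{theorem}[Cubes]\label{thm:cubes}
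For all $n,d\ge1$,
\[
\Rlo_n(\mathcal Q_d)\ge c\min\Big\{1,\ \frac{d}{\sqrt n\,\log^{C}(3d)}\Big\}.
\]
The bound holds for the subclass of unit cubes $z+[0,1]^d$ with
$z\in\{-1,0,1\}^d$.
\end{theorem}

In the proof, a test function stores a $k\times k$ binary matrix and a cube names
one entry. A point of the cube proposes the encoded row containing that entry,
together with a proof that the entry equals $1$. The test function penalizes errors
in the row and in the proof.

\begin{proof}
\emph{Step 1 (The cubes).}
Fix $k\ge2$ and the code from (F1). Consider the circuit with input
$(u,v,w,z)\in\{0,1\}^{k+k+m+m}$ that accepts exactly when
\[
w=\Enc(u),\qquad z=\Enc(v),\qquad u_l=v_l=1\ \text{ for some }l\in[k].
\]
It has size at most $Ck$. Apply (F2) with $\delta=\delta_0/8$. To the input and
auxiliary bits add $k$ further bits $a=(a_1,\dots,a_k)$. The total number of bits
is $d_k\le Ck\log^C(3k)$.

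Represent each bit by a real coordinate $x$, read as $\1\{x>0\}$. The side
$[-1,0]$ fixes the bit at $0$, the side $[1,2]$ fixes it at $1$, and the side
$[0,1]$ leaves it free. Let $e_1,\dots,e_k$ be the unit vectors in $\{0,1\}^k$. For
$i,l\in[k]$, let $K_{il}\subset\R^{d_k}$ be the cube that fixes $a=e_i$ and
$z=\Enc(e_l)$ and leaves all other bits free.

\emph{Step 2 (The test functions).}
Let $b\in\{0,1\}^{k\times k}$ have rows $b_1,\dots,b_k$. For $j\in[m]$ and
$\beta\in\{0,1\}$, let $A_j^\beta$ be the set of points at which $a_i=0$ for every
$i$ with $\Enc(b_i)_j\ne\beta$. Put
\[
F_b=\frac1m\sum_{j=1}^m\Big((1-w_j)\1_{A_j^1}+w_j\1_{A_j^0}\Big).
\]
On $K_{il}$ we have $\1_{A_j^\beta}=\1\{\Enc(b_i)_j=\beta\}$. So there $F_b$ is
the fraction of positions in which $w$ differs from $\Enc(b_i)$. Let $F$ be the
fraction of the constraints from (F2) that are violated.

A condition that certain bits all vanish defines an orthant. Writing
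$w_j=1-(1-w_j)$, we see that each summand of $F_b$ is a signed sum of three orthant
indicators. A Boolean function of $q$ bits is a sum of at most $2^q$ indicators of
assignments, each a signed sum of at most $2^q$ orthant indicators. Therefore
\[
f_b:=-\frac{F_b+F}{3+4^q}\in\cF .
\]

\emph{Step 3 (Shattering).}
Suppose $b_{il}=1$. The input $(b_i,e_l,\Enc(b_i),\Enc(e_l))$ is accepted. With a
satisfying extension and $a=e_i$, it gives a point of $K_{il}$ at which $F_b=F=0$.
Hence $h_{f_b}(K_{il})=0$.

Suppose $b_{il}=0$, and take a point of $K_{il}$ at which $F_b<\delta_0/2$. We
compare its input bits $(u,v,w,z)$ with an accepted input $(u',v',w',z')$. If
$v'\ne e_l$, then $z'$ and $z$ differ in at least $\delta_0m$ positions. If
$v'=e_l$, then $u'_l=1$, so $u'\ne b_i$. In this case $w'$ differs from
$\Enc(b_i)$ in at least $\delta_0m$ positions, and hence from $w$ in at least
$\delta_0m/2$. The input has at most $4m$ bits, so in both cases the relative
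distance is at least $\delta_0/8$. By (F2), $F\ge\delta_1$ at this point. It
follows that
\[
h_{f_b}(K_{il})\le-\gamma,\qquad\gamma:=\frac{\min\{\delta_0/2,\delta_1\}}{3+4^q}.
\]
Thus the $k^2$ cubes are $\gamma$-shattered, and $\gamma$ is an absolute constant.

\emph{Step 4 (Choice of $k$).}
For $d$ above an absolute constant, choose $k\ge cd/\log^C(3d)$ with $d_k\le d$,
and use the side $[0,1]$ in the remaining coordinates. For smaller $d$, use the two
cubes $[-1,0]^d$ and $[1,2]^d$. Lemma~\ref{lem:lower} gives the result.
\end{proof}

\subsection{Extension to random convex sets in \texorpdfstring{$\R^d$}{Rd}}

A cube only compares the endpoints of the orthants with each other and with its
own. A polytope can also detect their digits. The next lemma makes this precise.

\begin{lemma}[Digit polytopes]\label{lem:digits}
Let $k,\beta\ge1$ be integers and $B=2^\beta$. There are points
$\theta(w)\in[0,1]^2$, indexed by $w\in\{0,1\}^{k\beta}$, and polytopes
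$G_\lambda\subset[0,1]^{2k+2}$, indexed by $\lambda\in[k\beta]$, with the following
properties. Each $G_\lambda$ is defined by at most $CkB$ inequalities. Its
projection on the last two coordinates contains $\theta(w)$ if and only if
$w_\lambda=1$.
\end{lemma}

\begin{proof}
Let $\chi_j\in\{0,1\}$ be the parity of $j$. Let $Z:[0,1]\to[0,1]$ be the piecewise
linear function with nodes $Z(j/B)=\chi_j$, $0\le j\le B$. Let $G$ be the set of
$(t_r,q_r)_{r=0}^k\in[0,1]^{2k+2}$ such that $(t_0,q_0)=(\frac12,\frac14)$ and
\[
B^2q_r-2jBt_r+j^2\ \ge\ q_{r-1}-2\chi_jt_{r-1}+\chi_j
\qquad(r\in[k],\ 0\le j\le B).
\]
In terms of $\sigma_r=q_r-t_r^2$, these linear inequalities read
\begin{equation}\label{eq:fold}
B^2\sigma_r-\sigma_{r-1}\ \ge\ (t_{r-1}-\chi_j)^2-(Bt_r-j)^2 .
\end{equation}
Call a point of $[0,1]^{2k+2}$ an \emph{orbit} if $t_0=\frac12$, all $\sigma_r$
vanish, and $t_{r-1}=Z(t_r)$ for all $r\in[k]$. Since $Z$ is $B$-Lipschitz, every
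orbit satisfies \eqref{eq:fold} and so belongs to $G$.

Conversely, we claim that every point of $G$ with $\sigma_k=0$ is an orbit. Fix $r$
and put $u=Z(t_r)$. Choose two consecutive integers in $[0,B]$ that enclose
$Bt_r$. The even one is at distance $u$ from $Bt_r$, and the odd one is at distance
$1-u$. Average the two inequalities \eqref{eq:fold} with weights $1-u$ and $u$:
\[
B^2\sigma_r-\sigma_{r-1}\ge(1-u)\big(t_{r-1}^2-u^2\big)+u\big((1-t_{r-1})^2-(1-u)^2\big)=(t_{r-1}-u)^2 .
\]
As $\sigma_0=0$, all $\sigma_r$ are nonnegative. If $\sigma_k=0$, backward
induction gives $\sigma_{r-1}=0$ and $t_{r-1}=Z(t_r)$ for every $r$. This proves
the claim.

Read $w$ as a string of digits $j_1,\dots,j_k\in\{0,\dots,B-1\}$, each with $\beta$
bits. The map $Z$ takes each interval $(j/B,(j+1)/B)$ bijectively onto $(0,1)$.
Hence exactly one orbit has $j_r<Bt_r<j_r+1$ for all $r$. Let $\theta(w)$ be its
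last pair $(t_k,t_k^2)$. By the claim, this orbit is the only point of $G$ that
projects to $\theta(w)$.

On an orbit, the linear inequality
\begin{equation}\label{eq:chord}
B^2q_r-(2j+1)Bt_r+j(j+1)\ge0
\end{equation}
says that $(Bt_r-j)(Bt_r-j-1)\ge0$. It fails exactly when $j_r=j$. Suppose that
position $\lambda$ is a bit of the $r$th digit. Define $G_\lambda$ by adding
\eqref{eq:chord} to the inequalities of $G$ for every digit $j$ in which that bit
is $0$.
\end{proof}

\begin{theorem}[Polytopes, rotated boxes and convex bodies]\label{thm:polytopes}
For all $n\ge1$, $d\ge2$ and $s\ge2d$,
\begin{align*}
\Rlo_n(\mathcal P_{d,s})&\ge e^{-C\sqrt{\log d}}\min\Big\{1,\sqrt{\frac{d^3\log s}{n}}\Big\},\\
\Rlo_n(\mathcal B_d)&\ge e^{-C\sqrt{\log d}}\min\Big\{1,\sqrt{\frac{d^3}{n}}\Big\},
\end{align*}
and $\Rlo_n(\mathcal C_d)\ge c$. The first two bounds hold for the subclasses of
sets with nonempty interior.
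\end{theorem}

The test functions in the proof consist of $O(k)$ orthants with $k^{2-o(1)}$
finite endpoints in all. These endpoints encode $k^{2-o(1)}$ of the points
$\theta(w)$, each carrying $k\beta$ bits. A progression-free set lets one point of
a polytope touch $k^{1-o(1)}$ of the orthants, each through a different coordinate.

\begin{proof}
In Steps 1--5, $k$ and $d$ exceed suitable absolute constants.

\emph{Step 1 (A real code).}
By Behrend's theorem \cite{Behrend}, there is $A\subset[k]$ with
$|A|\ge ke^{-C\sqrt{\log k}}$ such that
\begin{equation}\label{eq:ap}
a+a''=2a',\quad a,a',a''\in A\qquad\Longrightarrow\qquad a=a'=a''.
\end{equation}
Put $g=\lfloor|A|/4\rfloor\ge1$. For $v\in[0,1]^{2g}$ and $a\in A$, let
\[
\xi_a(v)=\frac1{4g}\sum_{l=1}^{2g}v_l\,(a/k)^{l-1}\in[0,\tfrac12].
\]
A nonzero polynomial of degree less than $2g$ has fewer than $2g$ roots. So if
$v\ne v'$, then $\xi_a(v)=\xi_a(v')$ for fewer than $|A|/2$ values of $a$.

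\emph{Step 2 (The polytopes).}
Take $\theta$ and $G_\lambda$ from Lemma~\ref{lem:digits}. For $p\in[k]$,
$i\in[g]$ and $\lambda\in[k\beta]$, let $K_{pi\lambda}$ be the set of
$(x,v,u)\in\R^{3k}\times[0,1]^{2g}\times G_\lambda$ such that the last two
coordinates of $u$ are $(v_{2i-1},v_{2i})$,
\[
x_{p+2a}=p+\xi_a(v)\qquad(a\in A),
\]
and all other coordinates of $x$ are zero. This is a nonempty polytope in a space
of dimension at most $8k$, defined by at most $CkB$ inequalities. There are
$M=k^2g\beta$ of these polytopes.

\emph{Step 3 (Shattering).}
A set of triples $(p,i,\lambda)$ is described by words
$w(p,i)\in\{0,1\}^{k\beta}$. Put
\[
v^p=\big(\theta(w(p,1)),\dots,\theta(w(p,g))\big)\in[0,1]^{2g}.
\]
For $z\in[2k]$, let $O_z$ be the closed orthant defined by
\begin{equation}\label{eq:orthant}
x_{z+a}\le(z-a)+\xi_a(v^{z-a})\qquad\text{for all }a\in A\text{ with }z-a\in[k].
\end{equation}
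Let $O_z^\circ$ be the orthant obtained by making these inequalities strict, and
define
\[
f=\frac1{4k}\sum_{z=1}^{2k}\big(\1_{O_z}-\1_{O_z^\circ}\big)\in\cF .
\]
We claim that, on $K_{pi\lambda}$,
\begin{equation}\label{eq:agree}
f(x,v,u)=\frac1{4k}\,\#\{a\in A:\xi_a(v)=\xi_a(v^p)\}.
\end{equation}

Suppose the point lies in $O_z\setminus O_z^\circ$. Then \eqref{eq:orthant} is an
equality for some $a$. Its right side lies in $[z-a,z-a+\frac12]$ with $z-a\ge1$,
and each coordinate of $x$ is zero or lies in $[p,p+\frac12]$. Hence $z=p+a$, and
the equality says that $\xi_a(v)=\xi_a(v^p)$.

Conversely, suppose $\xi_a(v)=\xi_a(v^p)$ and put $z=p+a$. Then
\eqref{eq:orthant} is an equality for this $a$. Any other constrained coordinate
has index $p+a+a''$ with $a''\in A\setminus\{a\}$. By \eqref{eq:ap}, this index is
not of the form $p+2a'$ with $a'\in A$. So that coordinate is zero and satisfies its
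constraint. The point lies in $O_z\setminus O_z^\circ$, and \eqref{eq:agree}
follows.

If $w(p,i)_\lambda=1$, Lemma~\ref{lem:digits} gives a point of $K_{pi\lambda}$
with $v=v^p$, so $h_f(K_{pi\lambda})=|A|/(4k)$. If $w(p,i)_\lambda=0$, every point
has $v\ne v^p$, and Step 1 gives $h_f(K_{pi\lambda})\le|A|/(8k)$. The $M$ polytopes
are therefore $\gamma$-shattered, where
\begin{equation}\label{eq:size}
\gamma=\frac{|A|}{8k}\ge e^{-C\sqrt{\log k}},
\qquad M\ge e^{-C\sqrt{\log k}}\,k^3\beta .
\end{equation}

\emph{Step 4 (Many inequalities).}
Each $f$ above is a nonnegative combination of indicators of closed sets. For a
compact set $K$, the set $\{f>h_f(K)\}$ is thus closed and disjoint from $K$. Only
finitely many functions $f$ are used. We may therefore relax all inequalities
defining the polytopes by a small amount without changing any of the values $h_f$.
The relaxed polytopes have nonempty interior.

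Suppose $s\ge C_1d$, where $C_1$ is a large absolute constant. Take
$k=\lfloor d/8\rfloor$ and use the factor $[0,1]$ in unused coordinates. This
requires at most $CkB+2d$ inequalities, so we can choose $B=2^\beta\ge2$ with
$B\ge cs/d$. Then $\log s\le C\beta\log d$. Lemma~\ref{lem:lower} and
\eqref{eq:size} give the first bound for these $s$.

\emph{Step 5 (Rotated boxes).}
Take $B=2$. Write each polytope of Step 2 as $K=\{y:H_Ky\le b_K\}$, using the same
number $s'\le Ck$ of inequalities for all of them. Append $s'$ coordinates $\zeta$,
and put
\[
\widetilde f(y,\zeta)=f(y)\,\1\{\zeta\le0\}\in\cF .
\]
The graph $\{(y,H_Ky-b_K)\}$ is an affine subspace. In it, choose a Euclidean box
$\widetilde K$ that contains the points with $y\in K$. On $\widetilde K$, the
function $\widetilde f$ equals $f(y)$ when $y\in K$ and vanishes otherwise. Since
$f\ge0$, we get $h_{\widetilde f}(\widetilde K)=h_f(K)$.

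As in Step 4, a slight thickening of $\widetilde K$ in the directions normal to the
subspace changes none of these values. We obtain $M$ rotated boxes with nonempty
interior, in dimension at most $Ck$, that are $\gamma$-shattered. Taking
$k=\lfloor d/C\rfloor$ and adding factors $[0,1]$ proves the second bound. It also
proves the first bound for $2d\le s<C_1d$, since then $\log s\le C\log d$.

\emph{Step 6 (Convex bodies and bounded $d$).}
Let $M\ge2$. Choose distinct points $z_I$, $I\subset[M]$, on the unit circle in
$\R^2$, each with both coordinates negative. Put
\[
K_i=\operatorname{conv}\big(\{0\}\cup\{z_I:i\in I\}\big)\times[0,1]^{d-2}.
\]
The quadrant $\{x\le z_I\}$ meets the unit disc only at $z_I$, an extreme point of
the disc. So the orthant $\{(x_1,x_2)\le z_I\}$ meets $K_i$ exactly when $i\in I$,
and the $K_i$ are $1$-shattered. (A similar device appears in \cite{ST}.) Taking
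$M\ge n$ gives $\Rlo_n(\mathcal C_d)\ge c$.

Each $K_i$ has at most $2^M+2d$ facets. For bounded $d$ and large $s$ we can thus
take $M\ge c\log s$, which gives the first bound. For bounded $d$ and $s$, and for
$\mathcal B_d$ with bounded $d$, the two cubes $[-1,0]^d$ and $[1,2]^d$ suffice.
\end{proof}

\begin{remark}[Scope of the results]
The theorems determine the exponents of $d$. They do not determine the logarithmic
factors, and we do not know whether the factor $e^{-C\sqrt{\log d}}$ can be
removed. The functional in Lemma~\ref{lem:lower} is built for the proof, and a
particular functional of interest may be easier to bound. All statements concern
the number of observations; we make no claim about computation.
\end{remark}

\end{document}
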